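\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\ah}{\alpha}
\newcommand{\gm}{\gamma}
\newcommand{\E}{{\mathbb E}}
\newcommand{\tp}{{\widetilde p}}
\newcommand{\ninf}{\mbox{ as } n\to\infty}
\newcommand{\noi}{\noindent}
\newtheorem{theorem}{Theorem}

\title{\bf Dilated designs for a locally stationary process with variable
smoothness: a short proof of the error asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X(t)$, $t\in[0,1]$, be a locally stationary process whose smoothness index
$\ah(\cdot)$ is minimal only at zero, with $\ah(t)=\ah_0+bt^\gm+o(t^\gm)$ as $t\to0$,
where $b,\gm>0$. Hashorva, Lifshits and Seleznjev introduced composite dilated designs
with $N\sim n$ knots. Under tail conditions on the two design densities and a smallness
condition on the point where the design switches between them, they proved that the
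piecewise constant approximation $X_n$ satisfies
\[
  \int_0^1 \E\{(X(t)-X_n(t))^2\}\,dt\sim
  \frac{K}{n^{\ah_0}(\log n)^{(\ah_0+1)/\gm}}\qquad\ninf,
\]
with an explicit constant $K$. We derive this theorem from one application of dominated
convergence. The original assumptions that the first density is bounded and monotone are
not needed.
\end{abstract}

\noi{\bf Keywords:} locally stationary processes, variable smoothness, sampling designs,
dominated convergence.

\section{Introduction}

Random processes whose roughness changes with time arise in the modelling of traffic,
terrain and financial data. The standard example is the multifractional Brownian motion
of \cite{BJR,PL}. The wider notion of an $\ah(t)$-locally stationary process comes from
\cite{DK08}. To discretize such a process efficiently, one should sample it most densely
where it is roughest.

Hashorva, Lifshits and Seleznjev \cite{HLS} made this precise for a smoothness index with
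a unique minimum of power type. Their composite dilated designs gain a power of the
logarithm over regular designs, for which see \cite{SY,S00}. Their main result,
\cite[Theorem~1]{HLS}, is the exact asymptotics of the integrated mean square error
(IMSE) of piecewise constant approximation on these designs. Related work includes spline
approximation of a process with an isolated singularity \cite{AS11} and eigenvalue
asymptotics for multifractional Gaussian processes \cite{KN}.

The only earlier proof of this theorem that we know is the one in \cite{HLS}. It splits
the error into three sums by means of an auxiliary cut-off. Monotonicity of the design
density is used to compare terms with integrals over neighbouring cells. Upper and lower
bounds are derived separately, and the cut-off is removed by a further passage to the
limit.

Here we write the normalized IMSE exactly as the integral of one step function, and we
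find a majorant and a pointwise limit for this function. The majorant rests on the
following observation. Every cell of the design contains a point where the intensity of
knots is at most twice the reciprocal of the cell length. We apply local stationarity
\emph{at that point}, so that the design density and the smoothness index are evaluated
at the same place. A single estimate then covers all cells, including the one where the
design switches densities, and no regularity of the first density is required.

The general scheme is classical. Rescaling near an extremum is Laplace's method. Passing
to the limit in normalized cell lengths under the integral sign is familiar from rigorous
derivations of Bennett's integral in quantization theory, where the exponent is constant;
see \cite{Li,NN} and \cite[Proposition~4.2]{KL}. We borrow this idea but use no result of
those papers. The designs, the rates and the constants below are all due to \cite{HLS}.
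Our contribution is the proof and the removal of the unnecessary assumptions.

Section~\ref{se:not} describes the processes and the designs. Section~\ref{se:res} states
the theorem and its counterpart for regular designs, which follows from the same
argument. Both are proved in Section~\ref{se:pro}.

\section{Processes with variable smoothness and sampling designs. Basic notation}
\label{se:not}

\subsection{The approximation problem}

Write $\|Y\|:=(\E Y^2)^{1/2}$. A process $X(t)$, $t\in[0,1]$, with finite second moments
is called \emph{$\ah(\cdot)$-locally stationary} if
\begin{equation}\label{eq:ls}
  \lim_{h\to0}\frac{\|X(t+h)-X(t)\|^2}{|h|^{\ah(t)}}=c(t)
  \quad\mbox{uniformly in } t\in[0,1],
\end{equation}
for some continuous functions $\ah:[0,1]\to(0,2]$ and $c:[0,1]\to(0,\infty)$. Here $h$
takes either sign, subject to $t+h\in[0,1]$. Put $\ah_0:=\ah(0)$ and $c_0:=c(0)$. The
conditions on the smoothness index are:
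\smallskip

(C1) $\ah(t)>\ah_0$ for $0<t\le1$.

(C2) $\ah(t)=\ah_0+bt^\gm+o(t^\gm)$ as $t\to0$, for some $b,\gm>0$.
\smallskip

A \emph{design} $T_n$ consists of knots $0=t_0<t_1<\dots<t_N=1$, where $N=N(n)$. Its
\emph{cells} are the intervals $[t_{j-1},t_j)$, and $|T_n|$ is the largest cell length.
Set $X_n(t):=X(t_{j-1})$ on $[t_{j-1},t_j)$. The IMSE of this approximation is
\[
  e_n^2:=\int_0^1\|X(t)-X_n(t)\|^2\,dt .
\]

\subsection{Construction of the designs}

Let $p$ and $\tp$ be probability densities on $[0,\infty)$, let $0<\rho<1$, and put
\[
  d_n:=(\log n)^{1/\gm}.
\]
The knots of the \emph{composite dilated $(p,\rho,\tp)$-design} of \cite{HLS} are
\begin{equation}\label{eq:design}
  \Big\{t\in[0,\rho]:\ n\!\int_0^{d_nt}\!p(u)\,du\in\mathbb Z\Big\}\cup
  \Big\{t\in(\rho,1]:\ n\!\int_0^{d_nt}\!\tp(u)\,du\in\mathbb Z\Big\}\cup\{1\}.
\end{equation}
The conditions on the design are:
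\smallskip

(A1) $p(u)\ge q_1\exp\{-q_2u^\gm\}$ for all $u\ge0$, where $q_1>0$ and $0<q_2<b/\ah_0$.

(A2) $\tp$ is regularly varying at infinity with an index $r\le-1$. That is, $\tp$ is
eventually positive and $\tp(xu)/\tp(u)\to x^r$ as $u\to\infty$, for each $x>0$.

(A3) The switching point $\rho$ is so small that
\[
  q_2\sup_{0\le t\le\rho}\ah(t)<\inf_{0<t\le\rho}\frac{\ah(t)-\ah_0}{t^\gm}.
\]

By (A1) and (A2), for large $n$ both integrals in (\ref{eq:design}) increase strictly
with $t$ on the ranges indicated, so the set of knots is finite.

We need one standard property of regular variation: (A2) implies
$\log\tp(u)/\log u\to r$ as $u\to\infty$; see \cite[Proposition~1.3.6]{BGT}. As
$\log d_n=o(\log n)$, it gives
\begin{equation}\label{eq:tail}
  \tp(d_nt)=n^{o(1)}\quad\mbox{uniformly in } t\in[\rho,1].
\end{equation}

\section{Main results}\label{se:res}

\subsection{Dilated designs}

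Define
\[
  K:=\frac{c_0}{\ah_0+1}\int_0^\infty p(u)^{-\ah_0}e^{-bu^\gm}\,du .
\]
This constant is positive, and it is finite by (A1).

\begin{theorem}\label{th:main}
Suppose that $X$ is $\ah(\cdot)$-locally stationary and satisfies {\rm(C1), (C2)}. For
composite dilated $(p,\rho,\tp)$-designs satisfying {\rm(A1)--(A3)}, we have $N\sim n$
and
\begin{equation}\label{eq:main}
  e_n^2\sim\frac{K}{n^{\ah_0}(\log n)^{(\ah_0+1)/\gm}}
       \sim\frac{K}{N^{\ah_0}(\log N)^{(\ah_0+1)/\gm}}\qquad\ninf.
\end{equation}
\end{theorem}

\noi{\bf Remark 1.} Theorem~1 of \cite{HLS} has the same conclusion and three more
assumptions: $p$ is bounded, $p$ is non-increasing, and $q_2\rho^\gm<1$. The last of
these follows from (A3) on taking $t=\rho$. It is noted in \cite[Remark~1]{HLS} that mild
regularity of $p$ could replace monotonicity. Theorem~\ref{th:main} shows that no
replacement is needed.
\smallskip

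\noi{\bf Remark 2.} The density $p^*(u)\propto e^{-bu^\gm/(\ah_0+1)}$ of
\cite[Remark~2]{HLS} satisfies (A1), and it still minimizes $K$ in our larger class.
Indeed, for any positive probability density $p$, H\"older's inequality gives
\[
  \Big(\int_0^\infty e^{-bu^\gm/(\ah_0+1)}\,du\Big)^{\ah_0+1}
  \le\int_0^\infty p(u)^{-\ah_0}e^{-bu^\gm}\,du,
\]
with equality for $p=p^*$.

\subsection{Regular designs}

A positive continuous probability density $g$ on $[0,1]$ generates \emph{regular designs}
through $\int_0^{t_j}g(t)\,dt=j/n$, $0\le j\le n$. For these designs our argument
recovers \cite[Theorem~2]{HLS}.

\begin{theorem}\label{th:reg}
Suppose that $X$ is $\ah(\cdot)$-locally stationary and satisfies {\rm(C1), (C2)}. For
the regular designs generated by a positive continuous density $g$,
\[
  e_n^2\sim\frac{c_0\,\Gamma(1+1/\gm)}{(\ah_0+1)\,g(0)^{\ah_0}\,b^{1/\gm}}\cdot
  \frac{1}{n^{\ah_0}(\log n)^{1/\gm}}\qquad\ninf.
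\]
\end{theorem}

\section{Proofs}\label{se:pro}

Throughout, $n$ is large. The letter $C$ denotes constants that do not depend on $n$, on
the cell, or on the point considered.
\medskip

\noi{\em Proof of Theorem \ref{th:main}:}

\noi Put $m_n:=nd_n$, so that $m_n\ge n$ and $\log m_n\sim\log n$. Define the intensity
of knots by
\[
  \lambda_n(t):=\begin{cases} m_n\,p(d_nt), & 0\le t\le\rho,\\
                              m_n\,\tp(d_nt), & \rho<t\le1.\end{cases}
\]
By (\ref{eq:design}), the part of a cell lying on either side of $\rho$ has
$\lambda_n$-mass at most one. Thus
\begin{equation}\label{eq:mass}
  \int_I\lambda_n(t)\,dt\le2\quad\mbox{for every cell } I,
\end{equation}
and the mass is exactly one when $I\subset[0,\rho]$. Counting the knots in
(\ref{eq:design}) gives
\[
  N=n\int_0^{\rho d_n}p(u)\,du+n\int_{\rho d_n}^{d_n}\tp(u)\,du+O(1)\sim n,
\]
so it remains to prove the first relation in (\ref{eq:main}).

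For $0\le u<d_n$, let $I=[s,s+w)$ be the cell containing $u/d_n$, and set
\[
  f_n(u):=\frac{m_n^{\ah_0}}{w}\int_I\|X(t)-X(s)\|^2\,dt .
\]
Set $f_n(u):=0$ for $u\ge d_n$. Since $f_n$ is constant on each dilated cell $d_nI$,
whose length is $d_nw$,
\begin{equation}\label{eq:id}
  \int_0^\infty f_n(u)\,du=d_n\,m_n^{\ah_0}\,e_n^2 .
\end{equation}

\noi{\em The majorant.} By (A3), (C1) and continuity of $\ah(\cdot)$, there is $\eta>0$
such that
\[
  \ah(t)-\ah_0\ge(q_2\ah(t)+\eta)\,t^\gm\ \mbox{ on }[0,\rho],
  \qquad \ah(t)-\ah_0\ge2\eta\ \mbox{ on }[\rho,1].
\]
We claim that
\begin{equation}\label{eq:key}
  m_n^{\ah_0}\,\lambda_n(t)^{-\ah(t)}\le C\,n^{-\eta t^\gm},\qquad 0\le t\le1.
\end{equation}
For $t\le\rho$, (A1) reads $p(d_nt)\ge q_1n^{-q_2t^\gm}$. As $m_n\ge n$, the left side of
(\ref{eq:key}) is at most
\[
  q_1^{-\ah(t)}\,n^{-(\ah(t)-\ah_0)+q_2\ah(t)t^\gm}\le C\,n^{-\eta t^\gm}.
\]
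For $t>\rho$, by (\ref{eq:tail}) it is at most
$n^{-2\eta+o(1)}\le n^{-\eta}\le n^{-\eta t^\gm}$. This proves (\ref{eq:key}).

Take any cell $I=[s,s+w)$. By (\ref{eq:mass}), it contains a point $\tau$ with
$w\lambda_n(\tau)\le2$. At this point (\ref{eq:key}) yields
\begin{equation}\label{eq:cell}
  m_n^{\ah_0}\,w^{\ah(\tau)}\le C\,n^{-\eta\tau^\gm}=C\,e^{-\eta(d_n\tau)^\gm}.
\end{equation}
In particular, $w^2\le w^{\ah(\tau)}\le Cn^{-\ah_0}$, and hence
\begin{equation}\label{eq:mesh}
  d_n|T_n|\to0 .
\end{equation}
We may therefore apply (\ref{eq:ls}) at $\tau$. For all $t\in I$ it gives
\[
  \|X(t)-X(s)\|^2\le2\|X(t)-X(\tau)\|^2+2\|X(s)-X(\tau)\|^2\le C\,w^{\ah(\tau)}.
\]
If $u\in d_nI$, then $d_n\tau\ge(u-1)_+:=\max\{u-1,0\}$ by (\ref{eq:mesh}). So
(\ref{eq:cell}) provides the integrable majorant
\[
  0\le f_n(u)\le C\exp\{-\eta\,(u-1)_+^\gm\},\qquad u\ge0 .
\]

\noi{\em The pointwise limit.} Almost every $u>0$ is a Lebesgue point of $p$. (For
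monotone $p$, as in \cite{HLS}, continuity points suffice.) Fix such a $u$, and let
$I=[s,s+w)$ be the cell containing $u/d_n$. By (\ref{eq:mesh}), the intervals $d_nI$,
which contain $u$, shrink to $u$. Hence $d_ns\to u$, $s\to0$, and eventually
$I\subset[0,\rho]$. Then $I$ has mass one, that is, $n\int_{d_nI}p(v)\,dv=1$, and so
\begin{equation}\label{eq:width}
  \frac1{m_nw}=\frac1{d_nw}\int_{d_nI}p(v)\,dv\to p(u)>0 .
\end{equation}
By (C2),
\[
  (\ah(s)-\ah_0)\log m_n\sim b\,s^\gm\log n=b\,(d_ns)^\gm\to b\,u^\gm .
\]
By (\ref{eq:ls}), $\|X(s+h)-X(s)\|^2=(c_0+o(1))\,h^{\ah(s)}$ uniformly in $0<h<w$.
Integrating over $h$, we find
\[
  f_n(u)=\frac{c_0+o(1)}{\ah(s)+1}\,(m_nw)^{\ah(s)}\,m_n^{-(\ah(s)-\ah_0)}
  \ \to\ \frac{c_0}{\ah_0+1}\,p(u)^{-\ah_0}e^{-bu^\gm}.
\]

By dominated convergence, the integral in (\ref{eq:id}) tends to $K$. Since
$d_nm_n^{\ah_0}=n^{\ah_0}(\log n)^{(\ah_0+1)/\gm}$, the theorem follows.\hfill$\Box$
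\bigskip

\noi{\em Proof of Theorem \ref{th:reg}:}

\noi Repeat the argument with $m_n:=n$ and $\lambda_n:=ng$. Every cell now has mass one.
Inequality (\ref{eq:key}) holds with $\eta:=\inf_{0<t\le1}(\ah(t)-\ah_0)/t^\gm$, because
$g$ is bounded away from zero, and $\eta>0$ by (C1), (C2) and continuity of $\ah(\cdot)$.
This gives (\ref{eq:mesh}) and the majorant. In place of (\ref{eq:width}) we have
$1/(nw)=w^{-1}\int_Ig(t)\,dt\to g(0)$ for every $u>0$. Consequently,
\[
  d_n\,n^{\ah_0}e_n^2\to\frac{c_0\,g(0)^{-\ah_0}}{\ah_0+1}\int_0^\infty e^{-bu^\gm}\,du,
\]
and the last integral equals $\Gamma(1+1/\gm)\,b^{-1/\gm}$.\hfill$\Box$

\end{document}
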